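\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ac}{a_\circ}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Beyond first order for drift-controlled degenerate diffusions:\\ a randomized scheme with sharp averaged error exponent $3/2$}
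\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon control of the drift of a possibly degenerate diffusion, with smooth time-homogeneous data and a compact action set. We introduce a scheme in which the action is updated at Poisson times of mean spacing $\tau$, and each update is followed by a deterministic correction of the state. The motion between updates and the correction are integrated exactly. We prove that the optimal value of this scheme converges in $L^1_{\rm loc}$ with order $3/2-\varepsilon$, for every $\varepsilon>0$. No convexity, transition density, or regularity of the value function or of the optimal feedback is assumed. The exponent is sharp for this scheme: in a one-dimensional bang--bang problem the error is at least $c\tau^{3/2}$. The same lower bound holds in that problem for Platen's weak second-order scheme optimized over feedback policies. The second order recently observed with Platen's scheme in direct policy learning therefore fails in general.
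\end{abstract}

\noindent\textbf{Keywords.} Stochastic optimal control; degenerate diffusions; higher-order schemes; bang--bang controls; error estimates; stochastic flows.

\medskip
\noindent\textbf{MSC 2020.} Primary: 93E20, 49M25, 65C30. Secondary: 65M15, 60H10.

\section{Introduction}

Numerical methods for stochastic control usually start by replacing the continuous-time problem with one in which finitely many decisions are taken. In direct policy learning \cite{HE,BCSW}, every decision costs one evaluation of a neural network along every simulated path, so the order of the time discretization has a direct effect on the cost of training. For uncontrolled equations, high weak orders follow from the smoothness of the Kolmogorov equation \cite{KP}. In control problems this smoothness is lost even for smooth data: the value function has kinks and the optimal feedback has jumps.

\medskip
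A first line of work gives estimates that survive this loss of regularity. It rests on Krylov's regularization by shaking the coefficients \cite{Kr,BJ}. For Lipschitz data, and allowing for a controlled diffusion coefficient, piecewise-constant policies have order $1/6$ by \cite{Kr} and order $1/4$ by \cite{JPR}. We refer to \cite{PR,JM} for Markov chain and sampled versions, and to \cite{BNTT} for operator splitting. The schemes in these works are at best first-order accurate.

A second line of work reaches higher orders by assuming a regular solution; see \cite{CC} for Runge--Kutta methods for backward equations and \cite{BPR} for backward differentiation schemes. The tension between the two lines is noted in \cite[Sec.~5]{PR}: for nonsmooth solutions, the additional regularization required in the analysis cancels the gain from higher-order time stepping.

The present paper is motivated by Bokanowski, Chassagneux, Scaratti and Warin \cite{BCSW}. They measure the error of direct policy learning on average over the initial state, and they allow degenerate noise. In a problem with a discontinuous optimal feedback, they train policies through Platen's scheme and observe second-order convergence of the optimized value. They point out that the classical theory does not explain this. Their experiment raises two questions. Is second order a general feature of Platen's scheme? Can some scheme be proved to exceed first order, in the averaged sense, when nothing is known about the solution?

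\medskip
We show that the first answer is negative, and that the second is positive for control of the drift. In our scheme the action is updated at the times of a Poisson process of intensity $1/\tau$. When the action changes from $\bar a$ to $a$, the state is moved for a time $\tau$ along the vector field $b(\cdot,a)-b(\cdot,\bar a)$. This compensates for the mean delay of the update. Let $V^\tau_0$ be the optimal value of the scheme, with both motions integrated exactly, and let $V_0$ be the continuous-time value. Theorem~\ref{thm:main} states that, for smooth time-homogeneous data,
\[
\int_{B_R}|V_0^\tau(x)-V_0(x)|\,\de x\le C_{R,\varepsilon}\,\tau^{3/2-\varepsilon}\qquad\text{for all }R,\varepsilon>0 .
\]
The dimension is arbitrary, the drift is nonlinear in the state and in the action, and the noise may be multiplicative, degenerate or absent. To our knowledge, no order above one was known for this class of problems. Theorem~\ref{thm:lower} shows that $3/2$ cannot be increased, and that Platen's scheme does no better on the same example. Some averaging is needed, since the error at a single point can be of order $\tau$ (Section~\ref{sec:ex1}).

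\medskip
The consistency error of the scheme is $\tau$ times a derivative of the switching function, that is, of the difference between the Hamiltonians of two consecutive actions. We prove that this derivative is of order almost $\sqrt\tau$ on average along near-optimal paths, after regularization at a scale close to $\tau^{3/4}$. To do so, we apply one control to a small cloud of initial states. Second differences of the value across the cloud form a semimartingale, and its quadratic variation controls third derivatives in the directions of the noise. These are the directions in which the state moves, to leading order, between two decisions. The estimates depend on the suboptimality of the control over the cloud, which is in turn bounded by the consistency error. A finite iteration closes the argument.

Several ingredients have antecedents. The regularization of subsolutions, and the exchange of roles between equation and scheme, are due to Krylov \cite{Kr}. The use of semiconcavity for $L^1$ estimates goes back to Lin and Tadmor \cite{LT}. Derivative bounds along optimal paths are in the spirit of the adjoint method of Evans \cite{Ev} and of the path regularity theorem of Zhang \cite{Zh}. Poisson decision times appear in \cite{DW}, and random nodes are a known remedy for irregular coefficients in ordinary differential equations \cite{KW}.

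\bigskip
Sections~\ref{sec:cont} and \ref{sec:disc} describe the control problem and the scheme. Section~\ref{sec:conv} proves the error estimate, and Section~\ref{sec:ex} contains the lower bounds. The proofs of three auxiliary lemmas are in the appendix.

\medskip\noindent\textbf{Notation.}
$B(x,r)$ is the closed Euclidean ball and $B_r=B(0,r)$. The symbols $\nabla$, $D^j$ and $\partial_j$ refer to the space variable, and so does the composition of a function of $(t,x)$ with a map of $\R^d$. Constants $C,c>0$ depend neither on $\tau$ nor on the control. In bounds on functions of $x$, the constant $C$ and the symbol $O(\cdot)$ may include a polynomial factor in $|x|$. An event is \emph{negligible} if its probability is $O(\tau^n)$ for every $n$.

\section{Continuous-time setting}\label{sec:cont}

Let $W$ be an $m$-dimensional Brownian motion, let $T>0$, and let $A$ be a nonempty compact subset of a Euclidean space. For an $A$-valued control $\alpha$, predictable with respect to $W$, consider
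\begin{equation}\label{eq:sde}
\de X_s=b(X_s,\alpha_s)\,\de s+\sigma(X_s)\,\de W_s,\qquad X_t=x\in\R^d .
\end{equation}
The value function is
\[
V(t,x)=\inf_\alpha\E\Big[\int_t^Tf(X_s,\alpha_s)\,\de s+g(X_T)\Big],\qquad V_0=V(0,\cdot).
\]
It is convenient to define it for all $t\in[-1,T]$.

\begin{assumption}\label{ass}\
\begin{enumerate}[label=(\roman*)]
\item The functions $b,\sigma,f$ are $C^\infty$ in $x$. They and their $x$-derivatives are continuous in $(x,a)$, and each $x$-derivative of order at least one is bounded.
\item The function $g$ is $C^\infty$, and each of its derivatives has polynomial growth.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. It covers the Hamilton--Jacobi--Bellman benchmark of \cite{BCSW}. It also covers their radial target problem once the terminal cost is smoothed at the origin.

We append to the state a coordinate $x^0$ with drift $f$, and replace $g$ by $g+x^0$. This preserves Assumption~\ref{ass} and only adds $x^0$ to all value functions. From now on we therefore take $f=0$. We write $b^a=b(\cdot,a)$, denote the columns of $\sigma$ by $\sigma_i$, and set
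\[
\cL^a=b^a\cdot\nabla+\tfrac12{\rm tr}(\sigma\sigma^\top D^2),\qquad \cD^a=\partial_t+\cL^a,\qquad \cB^{a,\bar a}=(b^a-b^{\bar a})\cdot\nabla .
\]

\section{Discrete-time setting}\label{sec:disc}

\subsection{The scheme}

Let $N$ be a Poisson process of intensity $1/\tau$, independent of $W$. We call its jump times $T_1<T_2<\cdots$ \emph{rings}. Let $\Theta_s^{a,\bar a}$ be the flow at time $s$ of the vector field $b^a-b^{\bar a}$, and let $\Theta^{a,\bar a}=\Theta_\tau^{a,\bar a}$. Fix an arbitrary $\ac\in A$.

\begin{algo}\label{algo}
Start from the state $x$ with current action $\bar a=\ac$.
\begin{enumerate}[label=(\roman*)]
\item Until the next ring, run \eqref{eq:sde} with the constant action $\bar a$.
\item At the ring, choose $a\in A$. Replace the state $X$ by $\Theta^{a,\bar a}(X)$, replace $\bar a$ by $a$, and return to (i).
\item At time $T$, stop and pay $g(X_T)$.
\end{enumerate}
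\end{algo}

Formally, a control is an $A$-valued process $\alpha$, predictable with respect to $(W,N)$, of which only the values at the rings are used. We put
\begin{equation}\label{eq:abar}
\bar a_t=\ac\quad(t\le T_1),\qquad \bar a_t=\alpha_{T_j}\quad(T_j<t\le T_{j+1}),
\end{equation}
and the state solves
\begin{equation}\label{eq:scheme}
\de X_t=b(X_t,\bar a_t)\,\de t+\sigma(X_t)\,\de W_t+\big(\Theta^{\alpha_t,\bar a_t}(X_{t-})-X_{t-}\big)\,\de N_t .
\end{equation}
Let $u^a(t,x)$ be the infimum of $\E g(X_T)$ when the scheme starts at time $t$ from the state $x$ and the current action $a$. The value of the scheme is $V_0^\tau=u^{\ac}(0,\cdot)$.

Taylor's formula along the flow gives, for smooth $\varphi$,
\begin{equation}\label{eq:gen}
\cL^{\bar a}\varphi+\frac{\varphi\circ\Theta^{a,\bar a}-\varphi}{\tau}=\cL^a\varphi+\cE^{a,\bar a}\varphi,\qquad
\cE^{a,\bar a}\varphi=\int_0^\tau\Big(1-\frac s\tau\Big)\big((\cB^{a,\bar a})^2\varphi\big)\circ\Theta_s^{a,\bar a}\,\de s .
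\end{equation}
Thus the generator of the scheme is that of \eqref{eq:sde} with the \emph{new} action, plus a remainder that vanishes when $a=\bar a$.

\begin{remark}[Implementation]
The scheme takes $T/\tau$ decisions on average. Suppose that, before the reduction to $f=0$, the data are $b=b_0(x)+Ba$ and $f=f_0(x)+f_1(a)$. Then step (ii) adds $\tau B(a-\bar a)$ to the state and $\tau(f_1(a)-f_1(\bar a))$ to the cost. If also $b_0$ is affine, $\sigma$ is constant and $f_0=0$, step (i) is sampled exactly with one Gaussian vector. In general, an integrator that changes $\E g(X_T)$ by $O(\tau^{3/2})$, uniformly over controls, preserves our estimate. We do not analyze particular integrators.
\end{remark}

\subsection{Basic properties}

The next two lemmas are standard and are proved in Appendix~\ref{app:basic}. In the first, the control process is held fixed while the initial state varies.

\begin{lemma}\label{lem:flow}
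For both \eqref{eq:sde} and \eqref{eq:scheme}, the map $\Phi_t$ from the initial state to the state at time $t$ is a smooth diffeomorphism of $\R^d$. For all $p\ge2$, $j\ge1$ and $h\in[\tau,1]$,
\begin{gather*}
\E\sup_t\sup_{y\in B(x,1)}\Big(|\Phi_t(y)|^p+|D^j\Phi_t(y)|^p+|D\Phi_t(y)^{-1}|^p\Big)\le C,\\
\E\sup_{s\le h}|\Phi_{t+s}(x)-\Phi_t(x)|^p\le Ch^{p/2}.
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:value}
Let $w$ be $V$ or one of the functions $u^a$. The following hold uniformly in $\tau$ and $a$.
\begin{enumerate}[label=(\roman*)]
\item $w$ is Lipschitz in $(t,x)$ and semiconcave in $x$, with constants of polynomial growth, and $|u^a-u^{a'}|\le C\tau$. Moreover, $V$ is locally semiconcave in $(t,x)$ for $t\le T/2$.
\item Let $q=\min_a\cL^ag$. For small $h\ge\tau$ and $0\le s\le2h$, we have $w(T-s,\cdot)=g+sq+O(h^{3/2})$.
\item For all $a,\bar a\in A$, in the sense of distributions on $\{t<T\}$,
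\[
\cD^aV\ge0,\qquad \cD^{\bar a}u^{\bar a}+\tau^{-1}\big(u^a\circ\Theta^{a,\bar a}-u^{\bar a}\big)\ge0 .
\]
\end{enumerate}
\end{lemma}

\section{Convergence analysis}\label{sec:conv}

Fix $\beta\in(0,1/3)$ and set
\[
\delta=\tau^{1-\beta},\qquad\rho=\delta^{3/4},\qquad T'=T-\delta,\qquad s_*=\tau(\log\tau)^2,\qquad R_k=\tau^{-1/k}.
\]
Then $\tau\ll\delta\ll\rho\le\sqrt\tau$ and $\tau^{3/2}=\tau^{3\beta/2}\rho^2$. The integer $k$ is always larger than $4/\beta+d+4$, so that $\tau R_k\ll\delta$ and $\rho R_k\ll1$. The letter $\eta$ denotes an arbitrarily small positive number. All statements are for $\tau$ small enough, depending on $\beta,k,\eta$.

\subsection{Local seminorms}

Let $\cT_k$ be the set of smooth functions on $\R^{1+d}$, supported in $B_{R_k}$, whose partial derivatives of order at most $k$ are bounded by $1$. For $z=(t,x)$ and a distribution $F$, define
\[
\chi_z(t',x')=\frac1{\tau\rho^d}\,\chi\Big(\frac{t'-t}\tau,\frac{x'-x}\rho\Big),\qquad [F]_k(z)=\sup_{\chi\in\cT_k}|\la F,\chi_z\ra| .
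\]
These seminorms decrease with $k$. For vector-valued $F$ we sum over the components.

\begin{lemma}\label{lem:rules}\
\begin{enumerate}[label=(N\arabic*)]
\item $[\partial_jF]_{k+1}\le\rho^{-1}[F]_k$, and $[\varphi F]_k(t,x)\le C\|\varphi\|_{C^k(B(x,1))}[F]_k(t,x)$ for $\varphi=\varphi(x)$. If $F$ is a function, then $[F]_k(z)\le CR_k^{d+1}\sup_{B(z,1)}|F|$.
\item If $|t-t'|\le s_*$ and $|x-x'|\le\rho$, then $[F]_{k+1}(t',x')\le[F]_k(t,x)$.
\item Let $\Psi$ be a diffeomorphism of $\R^d$. Suppose that $(D\Psi)^{-1}$ and $D^j\Psi$, $1\le j\le k+1$, are bounded on $B(x,1)$ by some $M\in[1,R_k/R_{k+1}]$. Then, for a constant $c_k$,
\[
[F\circ\Psi]_{k+1}(t,x)\le CM^{c_k}[F]_k(t,\Psi x),\qquad [F]_{k+1}(t,\Psi x)\le CM^{c_k}[F\circ\Psi]_k(t,x).
\]
\item There are $\psi_n\in\cT_k$ and $\lambda_n\ge0$, independent of $F$ and $z$, such that $\sum_n\lambda_n\le CR_k^{d+1}$ and $[F]_{k+d+2}(z)\le\sum_n\lambda_n|\la F,(\psi_n)_z\ra|$.
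\end{enumerate}
\end{lemma}

\begin{proof}
(N1) follows from the definition, and (N2) from $R_k/R_{k+1}\to\infty$ and $s_*/\tau\le R_{k+1}$. For (N3), change variables by $h\mapsto(\Psi(x+\rho h)-\Psi(x))/\rho$ or by its inverse. The radius of the support is multiplied by at most $M$, and the $C^k$ norm by at most $CM^{c_k}$. For (N4), split a function of $\cT_{k+d+2}$ into $O(R_k^{d+1})$ pieces by a fixed partition of unity at unit scale. Expand each piece in a Fourier series multiplied by a fixed cutoff. The coefficient of frequency $n\in\mathbb Z^{d+1}$ is $O((1+|n|)^{-k-d-2})$, and the corresponding function has $C^k$ norm $O((1+|n|)^k)$. The products are summable.
\end{proof}

\subsection{Comparison along a stochastic flow}

Let the initial state $X_0$ be distributed according to a measure $\mu$ of mass at most one, supported in a fixed ball. From here to the end of Section~\ref{sec:conv}, $\E$ includes integration against $\mu$. Controls may depend on $X_0$, and both $\mu$ and the control may depend on $\tau$. We treat two cases together.
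\begin{description}
\item[Case I.] $X$ solves the scheme \eqref{eq:scheme}, and $w^a=V$ for all $a$.
\item[Case II.] $X$ solves \eqref{eq:sde} with a control independent of $N$, and $w^a=u^a$. The process $\bar a$ is still defined by \eqref{eq:abar}, but it does not affect $X$.
\end{description}
In both cases let $Z_t=(t,X_t)$, $w_t=w^{\bar a_t}$ and $\Delta_t=w^{\alpha_t}-w_t$. Thus $w_t$ and $\Delta_t$ are random functions on space-time, and $\Delta_t=0$ in Case~I. We abbreviate $\cB_t=\cB^{\alpha_t,\bar a_t}$, $\cE_t=\cE^{\alpha_t,\bar a_t}$ and $\Theta^t=\Theta^{\alpha_t,\bar a_t}$. Define the distributions
\[
\begin{array}{lll}
\text{I:}&\ell_t=\cD^{\alpha_t}V,&e_t=\cE_tV,\\[3pt]
\text{II:}&\ell_t=\cD^{\bar a_t}w_t+\tau^{-1}(w^{\alpha_t}\circ\Theta^t-w_t),\quad&e_t=-\cE_tw_t-\tau^{-1}(\Delta_t\circ\Theta^t-\Delta_t),
\end{array}
\]
and put $G_t=\ell_t+e_t$. By Lemma~\ref{lem:value}(iii), $\ell_t\ge0$. By \eqref{eq:gen}, in Case~II we have $G_t=\cD^{\alpha_t}w_t+\Delta_t/\tau$.

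For a test function $\chi$, write
\[
\la F,\chi\ra_t=\la F\circ\Phi_t,\chi_{(t,X_0)}\ra=\int\chi(s,h)\,F\big(t+\tau s,\Phi_t(X_0+\rho h)\big)\,\de s\,\de h .
\]
For $\chi\in\cT_k$ and $t\le T'$, the process $Y_t=\la w_{t+},\chi\ra_t$ satisfies
\begin{equation}\label{eq:ito}
Y_t=M_t+\int_0^t\la G_r,\chi\ra_r\,\de r,
\end{equation}
where $M$ is a martingale whose continuous part has differential $\sum_i\la\sigma_i\cdot\nabla w_r,\chi\ra_r\,\de W_r^i$. For smooth $w^a$, this is It\^o's formula integrated over $(s,h)$. The general case follows by mollifying $w^a$, since all derivatives can be moved onto $\chi$ and Lemma~\ref{lem:flow} gives dominated convergence. The same observation gives $\|M_{T'}\|_{L^2}\le C\tau^{-2}$.

Let $\Sigma_\xi$ denote the time-one flow of the vector field $\sigma\xi$, for $\xi\in\R^m$. Outside a negligible event, the following hold.
\begin{enumerate}[label=(E\arabic*)]
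\item Any fixed finite number of the suprema in the first estimate of Lemma~\ref{lem:flow}, taken at $x=X_0$, are at most $\tau^{-\eta}$.
\item $T_1\le s_*$, and $T_{j+1}-T_j\le s_*$ whenever $T_j\le T$.
\item For $0\le r\le t\le\min(r+s_*,T)$, we have $|W_t-W_r|\le\tau^{1/2-\eta}$ and $|X_t-\Sigma_{W_t-W_r}(X_{r-})|\le\rho$.
\end{enumerate}
The first two are immediate. For (E3), cover $[0,T]$ by $O(1/\delta)$ overlapping intervals of length $2\delta$. On each of them, the supremum of $|X_t-X_{r-}-\sigma(X_{r-})(W_t-W_r)|$ is $O(\delta)$ in every $L^p$, by the Burkholder--Davis--Gundy (BDG) inequality. Also $\Sigma_\xi x=x+\sigma(x)\xi+O(|\xi|^2)$ for $|\xi|\le1$, and $\delta/\rho$ is a positive power of $\tau$.

Every random variable estimated below has $L^2$ norm at most a power of $1/\tau$. Negligible events therefore contribute $O(\tau^n)$ for all $n$, and we omit these terms. By (E1), an application of (N3) to the flow costs a factor $\tau^{-\eta}$. In particular,
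\begin{equation}\label{eq:transport}
|\la F,\chi\ra_t|\le\tau^{-\eta}[F]_k(Z_t)\qquad(\chi\in\cT_{k+1}).
\end{equation}

For a process $F=(F_t)$ of distributions and a power $S$ of $\tau$, we write $F\preceq S$ if for every $\eta>0$ there is a $k$ such that
\[
\E\int_0^{T'}[F_t]_k(Z_t)\,\de t\le\tau^{-\eta}S\qquad\text{for small }\tau .
\]
By Lemma~\ref{lem:rules}, $F\preceq S$ implies $\nabla F\preceq S/\rho$. The relation is preserved under multiplication by the coefficients and their derivatives, and under composition with $\Theta_s^{\alpha_t,\bar a_t}$, uniformly in $s\le\tau$. We have $\nabla w\preceq1$, and the crude bounds $\ell,e\preceq\tau^{-2}$.

We need two properties of the Poisson clock. Let $\pi(\de s)=\tau^{-1}e^{-s/\tau}\de s$.

\begin{lemma}\label{lem:clock}\
\begin{enumerate}[label=(\roman*)]
\item If $\Lambda(r,s)\ge0$ depends only on $X_0$, on $W$, and on the rings strictly before $r$, then
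\[
\E\sum_j\int_0^{T_{j+1}-T_j}\Lambda(T_j,s)\,\de s=\E\int_0^\infty\!\!\int_0^\infty\Lambda(r,s)\,\pi(\de s)\,\de r .
\]
\item Let $H_t(a)\ge0$ vanish for $t>T'$, and be either independent of $N$ or constant in $a$. For every $\lambda\in[0,1]$,
\[
\E\int_0^\infty\!\!\int_0^{s_*}H_{r+\lambda s}(\bar a_r)\,\pi(\de s)\,\de r\le(\log\tau)^2\;\E\int_0^{T'}H_t(\bar a_t)\,\de t ,
\]
where in the first alternative the control is also assumed independent of $N$, jointly with $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rings occur with intensity $\de r/\tau$, and there is no further ring in $(r,r+s)$ with probability $e^{-s/\tau}$, independently of $\Lambda(r,s)$. This gives (i). For (ii), note that $\bar a_t=\bar a_r$ when there is no ring in $[r,t)$. Hence $\E H_t(\bar a_r)\le e^{(t-r)/\tau}\E H_t(\bar a_t)$, which is trivial if $H$ is constant in $a$. Finally, $\int_0^{s_*}e^{\lambda s/\tau}\pi(\de s)\le s_*/\tau$.
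\end{proof}

\subsection{Estimate of the consistency error}

In the next three lemmas we suppose that
\begin{equation}\label{eq:hyp}
\ell\preceq S,\qquad e\preceq S,\qquad\text{for some power }S\ge\rho^2\text{ of }\tau,
\end{equation}
and we put $K=S/\rho^2\ge1$. The first lemma says that the current action has little influence on the value.

\begin{lemma}\label{lem:gap}
Under \eqref{eq:hyp}, $\Delta\preceq\tau S$ and $\cD^{\alpha_t}w_t\preceq S$.
\end{lemma}

\begin{proof}
Only Case II needs a proof. Let $G_s(a)=\cD^{\alpha_s}u^a+\tau^{-1}(u^{\alpha_s}-u^a)$, so that $G_s=G_s(\bar a_s)$. For $s\ge t$,
\[
\cD^{\alpha_s}\Delta_t-\Delta_t/\tau=G_s(\alpha_t)-G_s(\bar a_t).
\]
Fix $t$ and $\chi\in\cT_{k+1}$. Transport $\chi_{Z_t}$ by the flow from time $t$ to time $s$, test the fixed function $\Delta_t$ against it, and multiply by $e^{-(s-t)/\tau}$. We apply It\^o's formula to this process on $[t,T']$ and condition on the history at time $t$. On the terminal window, $\Delta_t=O(\rho^2)$ by Lemma~\ref{lem:value}(ii) with $h=\delta$. Using (N3) and taking the supremum over $\chi$, we obtain
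\begin{multline*}
\E[\Delta_t]_{k+1}(Z_t)\le CR_k^{d+1}\rho^2e^{-(T'-t)/\tau}\\
+\tau^{-\eta}\,\E\int_t^{T'}e^{-(s-t)/\tau}\big([G_s(\alpha_t)]_k+[G_s(\bar a_t)]_k\big)(Z_s)\,\de s .
\end{multline*}
Now integrate in $t$. The first term gives $CR_k^{d+1}\tau\rho^2$. Apart from the factor $\tau^{-\eta}$, the term with $\alpha_t$ gives at most $\tau\,\E\int_0^{T'}[G_s]_k(Z_s)\,\de s$, by Lemma~\ref{lem:clock}(i). By Lemma~\ref{lem:clock}(ii), the term with $\bar a_t$ gives at most $(\log\tau)^2$ times the same quantity; the range $s-t>s_*$ contributes $O(\tau^n)$. Hence $\Delta\preceq\tau S$, and $\cD^{\alpha_t}w_t=G_t-\Delta_t/\tau\preceq S$.
\end{proof}

The next lemma gains one derivative in the directions of the noise. For a function $v$, set
\[
\cK_k(v,z)=\sup_{a\in A}\sum_{i,j}\big[\sigma_i\cdot\nabla\partial_j\cD^av\big]_k(z).
\]

\begin{lemma}[Derivative bounds]\label{lem:der}
Under \eqref{eq:hyp}, for every $\eta>0$ there is a $k$ such that
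\[
\sup_{t\le T'}\E[D^2w_t]_k(Z_t)+\E\int_0^{T'}\cK_k(w_t,Z_t)\,\de t\le\tau^{-\eta}K .
\]
\end{lemma}

\begin{proof}
Let $\psi\in\cT_{k+2}$, and apply \eqref{eq:ito} to $\chi=\partial_{h_i}\partial_{h_j}\psi$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\la F,\chi\ra_t=\rho^2\,\la\partial_i\partial_j(F\circ\Phi_t),\psi_{(t,X_0)}\ra .
\end{equation}
On the terminal window, $w^a(t,\cdot)=g+(T-t)q+O(\rho^2)$ with $T-t\le2\delta$. We use \eqref{eq:ibp} for $g$. For $q$, we use its Lipschitz continuity and $\int\chi\,\de h=0$. Since $\delta\le\rho$, this gives $\E|Y_{T'}|\le CR_k^{d+2}\rho^2$. By \eqref{eq:transport} and \eqref{eq:hyp}, for $k$ large,
\[
\E|Y_{T'}|+\E\int_0^{T'}|\la G_r,\chi\ra_r|\,\de r\le\tau^{-\eta}S .
\]
Thus $\|M_{T'}\|_{L^1}\le\tau^{-\eta}S$. Interpolation with $\|M_{T'}\|_{L^2}\le C\tau^{-2}$ gives $\|M_{T'}\|_{L^p}\le\tau^{-2\eta}S$ for some $p>1$ close to $1$. By \eqref{eq:ito} and the BDG inequality,
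\[
\sup_{t\le T'}\E|Y_t|+\sum_l\E\int_0^{T'}|\la\sigma_l\cdot\nabla w_r,\chi\ra_r|\,\de r\le C\tau^{-2\eta}S,
\]
uniformly in $\psi$. We insert \eqref{eq:ibp} and use (N4) to take the supremum over $\psi$ inside the expectation. After increasing $k$ and renaming $\eta$,
\begin{equation}\label{eq:lagr}
\sup_{t\le T'}\E[D^2(w_t\circ\Phi_t)]_k(t,X_0)+\sum_l\E\int_0^{T'}\big[D^2\big((\sigma_l\cdot\nabla w_t)\circ\Phi_t\big)\big]_k(t,X_0)\,\de t\le\tau^{-\eta}K .
\end{equation}
The chain rule, (N1), (N3) and (E1) give
\[
[D^2F]_{k+2}(Z_t)\le\tau^{-\eta}\big([D^2(F\circ\Phi_t)]_k(t,X_0)+[\nabla F]_k(Z_t)\big).
\]
With $F=w_t$, this proves the bound on $D^2w_t$. With $F=\sigma_l\cdot\nabla w_t$, it then gives $D^2(\sigma_l\cdot\nabla w)\preceq K$. Hence $\sigma_l\cdot\nabla D^2w\preceq K$, because the commutator contains at most two derivatives of $w$.

Finally, write $\cD^aw_t=\cD^{\alpha_t}w_t+(b^a-b^{\alpha_t})\cdot\nabla w_t$ and apply $\sigma_i\cdot\nabla\partial_j$. The first term is $\preceq S/\rho^2=K$ by Lemma~\ref{lem:gap}. The second is a combination of components of $\sigma_i\cdot\nabla D^2w_t$, $D^2w_t$ and $\nabla w_t$, with smooth coefficients controlled uniformly in $a$. This proves the bound on $\cK_k$.
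\end{proof}

We can now estimate the gradient of the switching function $\cB_tw_t$.

\begin{lemma}[Gain in the consistency error]\label{lem:gain}
Under \eqref{eq:hyp}, $\nabla\cB_tw_t\preceq\sqrt\tau K$ and $e\preceq\tau^{3\beta/2}S$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:der}, the interval $[0,\delta]$ contributes at most $\tau^{-\eta}\delta K$ to the first bound, and $\delta\le\sqrt\tau$. For $t>\delta$, by (E2) there is a last ring $r<t$, and $s=t-r\le s_*$. Since $\bar a_t=\alpha_r$,
\begin{equation}\label{eq:split}
\cB_tw_t=\cD^{\alpha_t}w_r+\cB_t(w_t-w_r)-\cD^{\alpha_r}w_r .
\end{equation}
Here $w_r=w^{\bar a_r}$ is indexed by the action in force just before that ring.

\emph{The first two terms.} In Case I, they equal $\ell_t$ and $0$. In Case II, parts (i) and (ii) of Lemma~\ref{lem:clock} show that replacing $\bar a_t$ by $\bar a_r$ in the estimates of Lemma~\ref{lem:gap} costs a factor $(\log\tau)^2$. Thus $\cD^{\alpha_t}w_r\preceq S$ and $w^{\alpha_t}-w_r\preceq\tau S$. It follows that $w_t-w_r=(w^{\alpha_t}-w_r)-\Delta_t\preceq\tau S$. In both cases, the gradients of the first two terms are $\preceq S/\rho=\rho K$ and $\preceq\tau S/\rho^2=\tau K$, respectively.

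\emph{The last term.} Let $F=\partial_j\cD^{\alpha_r}w_r$ and $\xi=W_{r+s}-W_r$. By (E3) and (N2),
\[
[F]_{k+4}(Z_t)\le[F]_{k+3}(r,\Sigma_\xi X_{r-}).
\]
We now move along the flow of $\sigma\xi$, using the identity
\[
F\circ\Sigma_\xi=F+\int_0^1(\sigma\xi\cdot\nabla F)\circ\Sigma_{\theta\xi}\,\de\theta .
\]
Two applications of (N3), with $|\xi|\le\tau^{1/2-\eta}$, give
\[
[F]_{k+4}(Z_t)\le C[F]_k(r,X_{r-})+C\tau^{1/2-\eta}\int_0^1\cK_{k+1}\big(w_r,(r,\Sigma_{\theta\xi}X_{r-})\big)\,\de\theta .
\]
The right-hand side depends only on the history before $r$ and on $\xi$. By Lemma~\ref{lem:clock}(i), integration over $t$ becomes integration against $\pi(\de s)\,\de r$, over $s\le s_*$ and $r+s\le T'$. By Lemma~\ref{lem:gap}, the first summand then contributes at most $\tau^{-\eta}S/\rho$ for $k$ large.

For the second summand, fix $r,s,\theta$. Given the history at time $r$, the vector $\theta\xi$ has the law of $W_{r+\theta^2s}-W_r$. Substituting this increment and using (E3) and (N2) again,
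\[
\E\,\cK_{k+1}\big(w_r,(r,\Sigma_{\theta\xi}X_{r-})\big)\le\E\,\cK_k(w_r,Z_{r+\theta^2s}).
\]
Lemma~\ref{lem:clock}(ii) with $\lambda=\theta^2$, followed by Lemma~\ref{lem:der}, bounds the integral of this quantity by $(\log\tau)^2\tau^{-\eta}K$. Since $\rho\le\sqrt\tau$, we have proved that $\nabla\cB_tw_t\preceq\sqrt\tau K$.

\emph{Conclusion.} By \eqref{eq:gen}, $\cE_tw_t\preceq\tau^{3/2}K$. By Lemma~\ref{lem:gap},
\[
\frac{\Delta_t\circ\Theta^t-\Delta_t}{\tau}=\frac1\tau\int_0^\tau(\cB_t\Delta_t)\circ\Theta_s^{\alpha_t,\bar a_t}\,\de s\ \preceq\ \frac{\tau S}\rho\le\tau^{3/2}K .
\]
Therefore $e\preceq\tau^{3/2}K=\tau^{3\beta/2}S$.
\end{proof}

\subsection{The error estimate}

Let $\phi$ be a smooth radial probability density on $\R^{1+d}$, supported in $B_1$ and positive on $B_{1/2}$. Then $\phi^k=R_k^{-d-1}\phi(\cdot/R_k)$ belongs to $\cT_k$. For a function $v$, define the regularization error at the initial time by
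\[
\omega_k[v](x)=\la v,\phi^k_{(0,x)}\ra-v(0,x).
\]

\begin{proposition}\label{prop:comp}
In either case, suppose that $|\int\omega_k[w^{\ac}]\,\de\mu|\le C_kR_k^2\rho^2$ for every large $k$. Then, for every $\eta>0$ and small $\tau$,
\[
\Xi:=\int w^{\ac}(0,x)\,\mu(\de x)-\E g(X_T)\le\tau^{-\eta}\rho^2 .
\]
\end{proposition}

\begin{proof}
We may restrict attention to the values of $\tau$ for which $\Xi\ge0$. Apply \eqref{eq:ito} with $\chi=\phi^k$. By Lemmas~\ref{lem:flow} and \ref{lem:value}(ii), and by the symmetry of $\phi^k$,
\[
\E Y_{T'}=\E\big[g(X_{T'})+\delta q(X_{T'})\big]+O(R_k^2\rho^2).
\]
Dynkin's formula on $[T',T]$ and \eqref{eq:gen} give $\E[g(X_{T'})+\delta q(X_{T'})]\le\E g(X_T)+C\delta^{3/2}$. Using the hypothesis to evaluate $\E Y_0$, we get
\begin{equation}\label{eq:balance}
\Xi+\E\int_0^{T'}\la\ell_t,\phi^k\ra_t\,\de t\le C_kR_k^2\rho^2+\E\int_0^{T'}|\la e_t,\phi^k\ra_t|\,\de t .
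\end{equation}
Both terms on the left are nonnegative. Take $\eta<1/(4k)$ in (E1). Then the image of $\phi^k_{(t,X_0)}$ under $\Phi_t$ has density at least $cR_k^{-d-1}\tau^{d\eta}(\tau\rho^d)^{-1}$ on the support of $\chi_{Z_t}$, for every $\chi\in\cT_{2k}$. Since $\ell_t$ is a nonnegative measure,
\[
[\ell_t]_{2k}(Z_t)\le CR_k^{d+1}\tau^{-d\eta}\,\la\ell_t,\phi^k\ra_t .
\]
Together with \eqref{eq:transport} and \eqref{eq:balance}, this shows that $e\preceq S'$ implies $\ell\preceq S'$, for any power $S'\ge\rho^2$ of $\tau$.

By Lemma~\ref{lem:gain}, if \eqref{eq:hyp} holds with $S$, it therefore holds with $\max(\rho^2,\tau^{3\beta/2}S)$. It holds with $S=\tau^{-2}$, so after finitely many steps it holds with $S=\rho^2$. The claim follows from \eqref{eq:balance} with $k$ large.
\end{proof}

The hypothesis of the proposition is supplied by the next lemma, proved in Appendix~\ref{app:init}. This is where averaging over the initial state enters.

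\begin{lemma}\label{lem:init}
Let $\nu\in C_c^\infty(\R^d)$ be nonnegative. Then
\[
\Big|\int\omega_k[u^{\ac}]\,\nu\,\de x\Big|+\int|\omega_k[V]|\,\nu\,\de x\le C_kR_k^2\rho^2 .
\]
\end{lemma}

\begin{theorem}[Error estimate]\label{thm:main}
Under Assumption~\ref{ass}, for every $R>0$ and $\varepsilon>0$ there is a constant $C$ such that the value of Algorithm~\ref{algo} satisfies, for all small $\tau$,
\[
\int_{B_R}|V_0^\tau(x)-V_0(x)|\,\de x\le C\tau^{3/2-\varepsilon}.
\]
\end{theorem}

\begin{remark}[Learned policies]
Suppose that $X_0$ has a bounded density with compact support. Let $\hat V_0(x)$ be the cost, in Algorithm~\ref{algo}, of a feedback $\hat\alpha(t,x,\bar a)$, for instance a trained network. Suppose that $\E\hat V_0(X_0)\le\E V_0^\tau(X_0)+\kappa$. Since $\hat V_0\ge V_0^\tau$, the theorem gives
\[
\E|\hat V_0(X_0)-V_0(X_0)|\le C\tau^{3/2-\varepsilon}+\kappa .
\]
The constant involves no Lipschitz bound on $\hat\alpha$. The term $\kappa$ collects the approximation and training errors, which we do not estimate.
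\end{remark}

\begin{remark}[Scope]
Because of the corrections, a path of the scheme is not a path of \eqref{eq:sde}, and $V_0^\tau-V_0$ can have either sign. The theorem concerns optimal values. It does not cover a controlled diffusion coefficient, and we do not track the dependence of $C$ on the dimension.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\nu$ be a smooth, compactly supported probability density that is positive on $B_R$. The cost of a fixed control is locally Lipschitz in the initial state, uniformly in the control. Using a finite partition of the support of $\nu$, we can thus choose, for either problem, a control that depends measurably on $X_0$ and is $\rho^2$-optimal from every point of this support.

Apply Proposition~\ref{prop:comp} in Case I, with such a control for the scheme and $\mu=\nu\,\mathbf 1_{\{V_0^\tau<V_0\}}\de x$. Apply it again in Case II, with such a control for \eqref{eq:sde} and $\mu=\nu\,\de x$. Lemma~\ref{lem:init} verifies the hypothesis both times. We obtain
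\[
\int(V_0-V_0^\tau)^+\nu\,\de x\le2\tau^{-\eta}\rho^2,\qquad\int(V_0^\tau-V_0)\,\nu\,\de x\le2\tau^{-\eta}\rho^2 .
\]
Since $|y|=y+2(-y)^+$, it follows that $\int|V_0^\tau-V_0|\,\nu\,\de x\le6\tau^{3/2-3\beta/2-\eta}$. It remains to take $\beta$ and $\eta$ small.
\end{proof}

\section{Examples and lower bounds}\label{sec:ex}

\subsection{Example 1: The need for averaging}\label{sec:ex1}

Take $d=1$, $A=\{-1,1\}$, $b=a$, $\sigma=0$, $g(x)=-x^2$ and $\ac=1$. Then $V_0(0)=-T^2$. In the scheme, switch once and for all to $-1$ if $T_1<\tau$, and otherwise keep the action $1$. This gives $|X_T|=T+2(\tau-T_1)^+$, so $V_0^\tau(0)\le V_0(0)-c\tau$. Hence Theorem~\ref{thm:main} has no counterpart in the supremum norm with an order above one.

\subsection{Example 2: A bang--bang problem}

\paragraph{The model.} Let $d=1$, $T=1$, $A=[-1,1]$, and
\begin{equation}\label{eq:bb}
\de X_t=\alpha_t\,\de t+\de W_t,\qquad g(x)=\sqrt{1+x^2}.
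\end{equation}
For $\tau=1/n$ and $t_j=j\tau$, Platen's scheme \cite[Ch.~15]{KP}, in the feedback form used in \cite{BCSW}, reads
\[
Y_{j+1}=Y_j+\tfrac\tau2\big(\alpha_j(Y_j)+\alpha_{j+1}(\bar Y_{j+1})\big)+W_{t_{j+1}}-W_{t_j},\quad
\bar Y_{j+1}=Y_j+\tau\alpha_j(Y_j)+W_{t_{j+1}}-W_{t_j}.
\]
Let $V_0^{{\rm P},\tau}(x)$ be the infimum of $\E g(Y_n)$ over all measurable maps $\alpha_j:\R\to A$, with $Y_0=x$.

\begin{theorem}[Lower bounds]\label{thm:lower}
For problem \eqref{eq:bb} there is $c>0$ such that, for small $\tau$ and $1\le|x|\le2$,
\[
{\rm(i)}\quad V_0^\tau(x)-V_0(x)\ge c\tau^{3/2},\qquad\qquad{\rm(ii)}\quad V_0^{{\rm P},\tau}(x)-V_0(x)\ge c\tau^{3/2}\quad(1/\tau\in\mathbb N).
\]
\end{theorem}

\begin{remark}
The bound (ii) holds for every feedback, so neither a larger network nor longer training removes it. It is consistent with the radial experiment of \cite{BCSW}, where the radius has no martingale part and the noise does not drive the state across the switching set. We do not know whether Platen's scheme attains order $3/2$ under Assumption~\ref{ass}.
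\end{remark}

The value $V$ of \eqref{eq:bb} is even and convex in $x$, and is a classical solution of $V_t+\frac12V_{xx}-|V_x|=0$. On $\{x>0\}$, the function $V_x$ is a positive solution of a linear parabolic equation, and it vanishes at $x=0$. By Hopf's lemma and continuity, $V_{xx}\ge c$ on $[0,\frac12]\times[-c,c]$.

\begin{proof}[Proof of (i)]
By symmetry, let $x\in[-2,-1]$; the argument applies to every $\ac$. Fix a control and put $a_j=\alpha_{T_j}$, with $a_0=\ac$. It\^o's formula and compensation give
\begin{equation}\label{eq:excess}
\E g(X_1)-V_0(x)=\tau\,\E\sum_{T_j\le1}(\ell_j+e_j).
\end{equation}
Here, with $y=X_{T_j-}$, $h=\tau(a_j-a_{j-1})$ and $V$ taken at time $T_j$,
\[
\ell_j=|V_x(y)|\,|a_j+{\rm sgn}\,y|\ge0,\qquad e_j=\tau^{-1}\big(V(y+h)-V(y)-hV_x(y)\big)\ge0 .
\]
Let $I=[\sqrt\tau,4\sqrt\tau]$, and suppose that $T_j\le\frac14$ and $X_{T_j-}\in I$. With conditional probability at least $c$, we have $T_{j+1}-T_j\in[\tau,2\tau]$ and $W_{T_{j+1}}-W_{T_j}\in[-7\sqrt\tau,-6\sqrt\tau]$. In that event $X_{T_{j+1}-}\in[-7\sqrt\tau,-\sqrt\tau]$, and
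\[
\ell_j+\ell_{j+1}+e_{j+1}\ge c\big(\sqrt\tau\,|a_j+1|+\sqrt\tau\,|a_{j+1}-1|+\tau|a_{j+1}-a_j|^2\big)\ge c\tau .
\]
Summing over $j$, we see that \eqref{eq:excess} is at least $c\tau\,\E\int_0^{1/4}\mathbf 1_I(X_t)\,\de t$.

To bound this occupation time, let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Put $\psi(y)=\int_0^y\vartheta(z/\sqrt\tau)e^{-2z}\de z$. Outside $[2\sqrt\tau,3\sqrt\tau]$ we have $\psi''=-2\psi'\le0$, and everywhere $|\psi''|\le C\tau^{-1/2}$. By \eqref{eq:gen}, the generator of the scheme applied to $\psi$ is at most $C\tau^{-1/2}\mathbf 1_I$. Now $X_{1/4}$ is the sum of $x+W_{1/4}$, a term bounded by $\frac14$, and a term of variance $O(\tau)$. Hence $\E\psi(X_{1/4})\ge c$, while $\psi(x)=0$. The occupation time is therefore at least $c\sqrt\tau$.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1: Reflection formulas.} Let $U_s=W_1-W_s-(1-s)$. On the half-line, $V$ solves the Neumann problem for Brownian motion with drift $-1$. Skorokhod's formula gives
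\[
V_0(x)=\E g(L),\qquad L=\max\big\{|x|+U_0,\ \max_{[0,1]}U\big\}\ge0 .
\]
Let $Q\varphi(y)=\min_{|h|\le\tau/2}\varphi(y+h)$, and let $P$ be the heat semigroup at time $\tau$. One step of Platen's scheme consists of a push of size at most $\tau/2$, the Brownian increment, and a second such push. By backward induction, $V_0^{{\rm P},\tau}\ge(QPQ)^ng$. Both operators preserve even convex functions, and for such functions
\[
Q\varphi(y)=\varphi\big((|y|-\tau/2)^+\big),\qquad P\varphi(y)=\E\varphi\Big(\max\big\{|y|+W_\tau,\ \max_{s\le\tau}(W_\tau-W_s)\big\}\Big).
\]
Composing these maps, we obtain $V_0^{{\rm P},\tau}(x)\ge\E g(L_\tau)$, where
\[
L_\tau=\max\big\{|x|+U_0,\ \sup_{[0,1]}(U+\Psi),\ 0\big\},\qquad\Psi(s)=t_j+\tfrac\tau2-s\quad\text{on }[t_j,t_{j+1}).
\]

Let $s^*$ be the almost surely unique maximizer of $U$, and let $\Omega_*=\{\max U>|x|+U_0\}$. Let $E_j$ be the event that all of the following hold: $\Omega_*$ occurs; $\max U\ge1$; $s^*$ lies in the last quarter of $[t_j,t_{j+1}]$; and the maximum of $U$ over the first quarter is at least $\max U-\tau/4$. These events are disjoint.

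Outside $\Omega_*$ we have $L_\tau\ge L$, and on $\Omega_*$ we have $L_\tau-L\ge\Psi(s^*)$. On $E_j$ we have the better bound $L_\tau-L\ge0\ge\Psi(s^*)+\tau/4$. Since $g$ is convex, and $g'\ge0$ on $[0,\infty)$,
\begin{equation}\label{eq:platen}
V_0^{{\rm P},\tau}(x)-V_0(x)\ge\E\big[g'(L)\Psi(s^*)\mathbf 1_{\Omega_*}\big]+\frac{\tau g'(1)}4\sum_j\PP(E_j).
\end{equation}

\emph{Step 2: The first term is $O(\tau^2)$.} The process $U-U_0$ is a Brownian motion with drift $1$. By \cite[Prop.~2.8.15]{KS} and Girsanov's theorem, the triple $(s^*,\max U-U_0,\max U)$ has density
\[
\frac{yz}{\pi(s(1-s))^{3/2}}\exp\Big(-\frac{y^2}{2s}-\frac{z^2}{2(1-s)}+y-z-\frac12\Big),\qquad 0<s<1,\quad y,z>0 .
\]
The first term in \eqref{eq:platen} is thus a constant times $\int_0^1\Psi(s)p_1(s)p_2(1-s)\,\de s$, where
\[
p_1(s)=\int_{|x|}^\infty\frac{y\,e^{y-y^2/2s}}{s^{3/2}}\,\de y,\qquad p_2(r)=\int_0^\infty\frac{e^{-\sqrt r\,v}}{\sqrt{1+rv^2}}\,v^2e^{-v^2/2}\,\de v .
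\]
The function $p_1$ is bounded in $C^1([0,1])$, uniformly for $1\le|x|\le2$, and $p_2$ is bounded and monotone. Their product has bounded variation. The primitive of $\Psi$ is $O(\tau^2)$, so an integration by parts proves the claim.

\emph{Step 3: $\PP(E_j)\ge c\tau^{3/2}$ when $t_j\in[\frac13,\frac23]$.} The event $E_j$ contains the intersection of three independent events:
\begin{enumerate}[label=(\alph*)]
\item $U\le U_{t_j}+\sqrt\tau$ on $[0,t_j]$, and $U_{t_j}-U_0\in[2,3]$;
\item $U\le U_{t_{j+1}}+\sqrt\tau$ on $[t_{j+1},1]$, and $U_{t_{j+1}}-U_1\in[1,2]$;
\item the maximum over $[t_j,t_{j+1}]$ exceeds both endpoint values by more than $\sqrt\tau$, is attained in the last quarter, and is within $\tau/4$ of the maximum over the first quarter.
\end{enumerate}
By the reflection principle and Girsanov's theorem, (a) and (b) each have probability at least $c\sqrt\tau$.

For (c), rescale the cell to unit length, dividing space by $\sqrt\tau$. With probability at least $c$, on each of the two outer quarters the maximum exceeds both endpoint values of that quarter by amounts in $(2,3)$. Condition on the increments over these quarters. The second maximum exceeds the first by an amount in $(0,\sqrt\tau/4)$ exactly when the increment over the middle half falls in a certain interval of length $\sqrt\tau/4$, contained in $[-2,2]$. This has probability at least $c\sqrt\tau$. With a further conditional probability at least $c$, the bridge on the middle half rises less than $1$ above its higher endpoint. Then (c) holds.

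There are at least $c/\tau$ such indices $j$. Hence \eqref{eq:platen} is at least $c\tau^{3/2}-C\tau^2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BJ} G.~Barles and E.~R. Jakobsen. On the convergence rate of approximation schemes for Hamilton--Jacobi--Bellman equations. \emph{M2AN}, 36:33--54, 2002.
\bibitem{BNTT} A.~Bensoussan, T.~P.~B. Nguyen, M.-B. Tran, and S.~N.~T. Tu. Operator splitting, policy iteration, and machine learning for stochastic optimal control. arXiv:2603.12167, 2026.
\bibitem{BCSW} O.~Bokanowski, J.-F. Chassagneux, M.~Scaratti, and X.~Warin. Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis. arXiv:2607.10254, 2026.
\bibitem{BPR} O.~Bokanowski, A.~Picarelli, and C.~Reisinger. Stability and convergence of second order backward differentiation schemes for parabolic Hamilton--Jacobi--Bellman equations. arXiv:1802.07146.
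\bibitem{CC} J.-F. Chassagneux and D.~Crisan. Runge--Kutta schemes for backward stochastic differential equations. \emph{Ann. Appl. Probab.}, 24, 2014.
\bibitem{DW} P.~Dupuis and H.~Wang. Optimal stopping with random intervention times. \emph{Adv. Appl. Probab.}, 34, 2002.
\bibitem{Ev} L.~C. Evans. Adjoint and compensated compactness methods for Hamilton--Jacobi PDE. \emph{Arch. Ration. Mech. Anal.}, 197, 2010.
\bibitem{FS} W.~H. Fleming and H.~M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Springer, second edition, 2006.
\bibitem{HE} J.~Han and W.~E. Deep learning approximation for stochastic control problems. arXiv:1611.07422, 2016.
\bibitem{JPR} E.~R. Jakobsen, A.~Picarelli, and C.~Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. \emph{Electron. Commun. Probab.}, 24, 2019.
\bibitem{JM} A.~Javeed and J.~Milz. Sampling error in time-discretized stochastic optimal control. arXiv:2611.31632, 2026.
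\bibitem{KS} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.
\bibitem{KP} P.~E. Kloeden and E.~Platen. \emph{Numerical Solution of Stochastic Differential Equations}. Springer, 1992.
\bibitem{KW} R.~Kruse and Y.~Wu. Error analysis of randomized Runge--Kutta methods for differential equations with time-irregular coefficients. \emph{Comput. Methods Appl. Math.}, 17, 2017.
\bibitem{Kr} N.~V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electron. J. Probab.}, 4, 1999.
\bibitem{Ku} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem{LT} C.-T. Lin and E.~Tadmor. $L^1$-stability and error estimates for approximate Hamilton--Jacobi solutions. \emph{Numer. Math.}, 87:701--735, 2001.
\bibitem{PR} A.~Picarelli and C.~Reisinger. Probabilistic error analysis for some approximation schemes to optimal control problems. \emph{Systems Control Lett.}, 137, 2020.
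\bibitem{Zh} J.~Zhang. A numerical scheme for BSDEs. \emph{Ann. Appl. Probab.}, 14, 2004.
\end{thebibliography}

\appendix
\section{Technical results}

\subsection{Proofs of Lemmas~\ref{lem:flow} and \ref{lem:value}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
A stochastic differential equation whose coefficients are predictable and smooth in $x$, with deterministic bounds on all derivatives of positive order, generates a flow of smooth diffeomorphisms \cite[Ch.~4]{Ku}. This covers \eqref{eq:sde}. The flow of \eqref{eq:scheme} is a finite composition of such flows and of maps $\Theta^{a,\bar a}$.

The map $\Theta^{a,\bar a}-{\rm id}$ is $O(\tau(1+|x|))$, and its derivatives are $O(\tau)$. After compensating $N$, its contribution to the drift has the same type of bounds as $b$. In the BDG inequality for the compensated jumps, it produces factors $\tau^{p/2}$ and $\tau^{p-1}$, which are at most one. Gronwall's lemma, applied successively to the state, its derivatives and the inverse Jacobian, gives moment bounds at each initial point, uniformly in $\tau$. Sobolev embedding gives the suprema over $B(x,1)$. The bound on increments follows from the BDG inequality and $h\ge\tau$.
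\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
For a fixed control, the first two derivatives of $x\mapsto\E g(\Phi_T(x))$ are bounded, up to polynomial growth, by Lemma~\ref{lem:flow}. Taking the infimum gives Lipschitz continuity and semiconcavity in $x$. By \eqref{eq:gen}, the generator applied to $g$ is $\cL^\alpha g+O(\tau)$. Dynkin's formula and time homogeneity then give Lipschitz continuity in $t$. Together with the bound on increments, they also give (ii).

If the same control is used from two initial actions, the states differ by $O(\tau)$ in every $L^p$ at the first ring, or at $T$ if that comes earlier. Afterwards they follow the same flow. Hence $|u^a-u^{a'}|\le C\tau$.

By Brownian scaling, $V(t,x)$ is the value of a problem on $[0,1]$ with coefficients $(T-t)b$ and $\sqrt{T-t}\,\sigma$. For $t\le T/2$ these are smooth in the parameter $t$. The argument used for $x$ therefore gives joint semiconcavity.

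For (iii), apply the dynamic programming inequality \cite{FS} over a time interval of length $h$, with the constant control $\alpha\equiv a$. Integrate against a nonnegative test function, divide by $h$, and let $h\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:init}}\label{app:init}

\begin{proof}
Let $w^a$ be either $V$ or $u^a$, let $w=w^{\ac}$, and put $\theta_0=\tau R_k$. Both $\theta_0/\delta$ and $\tau/\theta_0$ are positive powers of $\tau$. The main point is to show that $t\mapsto\int w(t,x)\nu(x)\,\de x$ is within $C\delta^{3/2}$ of an affine function on $[-\theta_0,\theta_0]$.

\emph{Step 1: The gradients are nearly constant at scale $\sqrt\delta$.} For almost every $x$, let $p=\nabla w(0,x)$ and
\[
\gamma(x)=1+\delta^{-1}\sup_{|h|\le2\sqrt\delta}|w(0,x+h)-w(0,x)-p\cdot h| .
\]
Near the support of $\nu$, the function $v=C|\cdot|^2-w(0,\cdot)$ is convex. Its excess over the tangent plane at $x$ is convex and nonnegative. On $B(x,2\sqrt\delta)$, this excess is therefore at most the sum of the centered second differences of $v$ at $x$ in the coordinate directions, with step $2\sqrt{d\delta}$. Moving the differences onto $\nu$ gives $\int\gamma\nu\,\de x\le C$.

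For $|t|\le\delta$, each $w^a(t,\cdot)$ is semiconcave and within $C\delta$ of $w(0,\cdot)$. A concave function that is within $\epsilon$ of an affine function on a ball of radius $2r$ has slope within $2\epsilon/r$ of that affine function on the ball of radius $r$. Consequently,
\begin{equation}\label{eq:flat}
|w^a(t,y)-w^a(t,y')-p\cdot(y-y')|\le C\gamma(x)\sqrt\delta\,|y-y'|,\qquad y,y'\in B(x,\sqrt\delta).
\end{equation}

\emph{Step 2: Dependence on the current action.} Let $|t|\le\theta_0$ and $|y-x|\le\sqrt\delta/2$. Let $\xi^a$ solve \eqref{eq:sde} from $y$ with the constant action $a$. By dynamic programming at the first ring, up to $O(\tau^n)$,
\[
u^a(t,y)=\E\Big[\mathbf 1_{\{T_1\le\theta_0\}}\min_{a''\in A}u^{a''}\big(t+T_1,\Theta^{a'',a}\xi^a_{T_1}\big)\Big].
\]
Outside a negligible event, $T_1\le\theta_0$ and all the points $\Theta^{a'',a}\xi^a_{T_1}$ lie in $B(x,\sqrt\delta)$. Moreover, for a given pair $a,a'$ and uniformly in $a''$,
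\[
\Theta^{a'',a}\xi^a_{T_1}-\Theta^{a'',a'}\xi^{a'}_{T_1}=(T_1-\tau)(b^a-b^{a'})(x)+O(\delta^{3/2}).
\]
By \eqref{eq:flat}, the two minima differ by $(T_1-\tau)\,p\cdot(b^a-b^{a'})(x)+O(\gamma(x)\delta^{3/2})$. Since $\E T_1=\tau$, we get
\begin{equation}\label{eq:action}
|w^a(t,y)-w^{a'}(t,y)|\le C\gamma(x)\delta^{3/2}.
\end{equation}
This is trivial when $w^a=V$.

\emph{Step 3: Dependence on time.} Let $0\le\theta\le2\theta_0$. Start both the controlled state $X$ and the process $\xi=\xi^{\ac}$ from $x$. Outside a negligible event, $X_\theta,\xi_\theta\in B(x,\sqrt\delta/2)$ and $|X_\theta-\xi_\theta|\le\delta$. For both \eqref{eq:sde} and \eqref{eq:scheme}, the drift of $X$ after compensation is $b^{\alpha}+O(\tau)$, so that
\[
\E[X_\theta-\xi_\theta]=\E\int_0^\theta(b^{\alpha_s}-b^{\ac})(x)\,\de s+O(\delta^{3/2}).
\]
Dynamic programming, \eqref{eq:action} and \eqref{eq:flat} now give
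\[
w(\theta_0-\theta,x)=\E\,w(\theta_0,\xi_\theta)+\theta\min_{a\in A}p\cdot(b^a-b^{\ac})(x)+O(\gamma(x)\delta^{3/2}).
\]
Integrate this against $\nu$. The first term then has a bounded second derivative in $\theta$, as we see by using the Kolmogorov equation twice and moving $\cL^{\ac}$ onto $\nu$. The second term is linear in $\theta$. This proves the claim made at the beginning.

\emph{Step 4: Conclusion.} The map $h\mapsto\int w(t,x+h)\nu(x)\,\de x$ has bounded second derivatives near $h=0$, uniformly in $t$. The kernel $\phi^k$ is even in time and in space separately. With Step 3 and $\delta^{3/2}=\rho^2$, this gives $|\int\omega_k[w]\,\nu\,\de x|\le C_kR_k^2\rho^2$. For $w=V$, joint semiconcavity also gives the pointwise bound $\omega_k[V]\le CR_k^2\rho^2$ on the support of $\nu$. The absolute value may therefore be taken inside the integral.
\end{proof}

\end{document}
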